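# Identifying Outlier Arms under Arbitrary Analytic Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

An arm of a bandit is an outlier when its mean exceeds a threshold computed from the means of all $n$ arms, so a learner must explore the threshold as well as the arms. We determine how the cost of this exploration depends on smoothness, assuming no symmetry, convexity or particular formula. We show that any function that is holomorphic and $\Lambda$-Lipschitz on the complex $\ell_\infty$ ball of radius $\rho$ around the means can be estimated to accuracy $\varepsilon$, with confidence $1-\delta$, from
$$O\Big(\frac{\Lambda^2}{\varepsilon^2}\log\frac1\delta+\frac n{\rho^2}\log\frac{n\Lambda}{\varepsilon\delta}\Big)$$
pulls in two batches. For constant $\Lambda$ and $\rho$, such a function therefore costs as much as one arm, after logarithmically many pulls of each arm. Consequently, the outliers of any such rule can be identified at the cost of a known threshold, up to logarithms, even if each arm has its own threshold. No finite number of derivatives suffices for this. With $s$ bounded derivatives, the worst-case price of not knowing the threshold is $n^{1/s}$, up to a logarithmic factor.

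## 1 Introduction

In pure exploration, an observer samples the arms of a multi-armed bandit in order to answer a question about their means $y_1,\dots,y_n$. One of the simplest questions is which means exceed a given threshold. If arm $i$ lies at distance $\Delta_i$ from the threshold, the number of pulls needed is, up to logarithms,
$$\mathbf H_2=\sum_i\Delta_i^{-2}.$$

Zhuang, Wang and Wang [1] introduced the problem in which the threshold is itself a function of the unknown means. They studied the $k$-sigma rule, whose threshold is the average of the means plus $k$ standard deviations. For fixed $k$, both of their upper bounds scale with $\mathbf H_1=n/\min_i\Delta_i^2$, which can be $n$ times larger than $\mathbf H_2$. They tuned their algorithm against a conjectured lower bound of $\mathbf H_2\log(\mathbf H_2/\delta)$. Behind this gap lies a general question: *what does it cost that the threshold has to be learned from all the arms?*

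The question is not tied to one formula. Suppose an agency audits clinics by sampling patient records. It may compare each clinic with the national distribution, with its neighbors, or with a reference value that a fitted model computes from all the other clinics. In the last case there are $n$ different nonlinear thresholds, each depending on all the means.

Existing methods do not handle this at a cost near $\mathbf H_2$. Estimating every mean to accuracy $\varepsilon$ and plugging in takes $n/\varepsilon^2$ pulls. To reach $n+1/\varepsilon^2$, we must evaluate a threshold accurately while most of its arguments are known only to constant accuracy. There are two challenges: i) removing the nonlinear bias caused by these coarse estimates; and ii) finding the arms on which the threshold depends most, although their identity is itself a nonlinear function of all the means.

Our contributions are as follows.

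- We give a two-batch estimator for an arbitrary analytic function of the means. In its cost, $n$ and $1/\varepsilon^2$ add instead of multiplying (Theorem 1).
- We use it to identify outliers under every analytic rule (Theorem 2). When the rule's parameters are constant, the cost is $O(\mathbf H_2\log(\mathbf H_2/\delta))$, the benchmark of [1]. The same bound holds for the $k$-sigma rule with fixed $k$, however small the standard deviation is.
- For thresholds with $s$ bounded derivatives, we prove upper and lower bounds that match up to a logarithm (Theorems 3 and 4). The worst-case cost is $n^{1/s}\mathbf H_2$. For $s=1$, the round-robin complexity $\mathbf H_1$ cannot be improved.

## 2 Related Work

We review the closest results in three areas.

**Outlier arms.** The problem was posed in [1], and the known-threshold version is studied in [2]. For the $k$-sigma rule, Zhang et al. [3] obtain $\tilde O(\mathbf H_2+\max\{1,k^2/\sigma_y^2\}/\min_i\Delta_i^2)$ pulls, where $\sigma_y$ is the standard deviation of the means. They pull a random arm twice to estimate the second moment, which relies on the formula for the variance. Zhu et al. [4] treat a median-based threshold, and Ban and He [5] a distance-based criterion. Those two criteria are not smooth.

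**General pure exploration.** For a general partition of the space of means, Chen et al. [6] match an instance lower bound up to a factor polynomial in $n$. The work closest to Theorem 1 is by Baharav et al. [7]. If $\nabla f$ is $L$-Lipschitz in the Euclidean norm, they estimate $f(\mathbf y)$ with
$$O\Big(\frac{\|\nabla f(\mathbf y)\|_1^2}{\varepsilon^2}\log\frac1\delta+\frac{n^2L}{\varepsilon}\log\frac n\delta\Big)\tag{1}$$
pulls, allocated in proportion to estimated partial derivatives. We keep the idea of derivative-based allocation, but must use it long before the derivatives can be estimated accurately.

**Smooth functionals.** Higher-order bias reduction is well developed [8–11]. In that literature all coordinates are observed together, which corresponds to round-robin sampling. Section 5 shows that every non-adaptive allocation needs $\Omega(n/\varepsilon^2)$ pulls on our class. Our smooth lower bound adapts the bump construction of Nemirovski [8] to adaptive sampling.

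Several of our tools are classical. Cancelling Gaussian bias with complex noise is due to Stefanski [12]. Our complex weights come from the zeros of the truncated exponential, studied by Szegő [13] and also used as step sizes in numerical integration. We use Weissler's inequality [14] as it is used in proofs of Littlewood-type mixed-norm inequalities [15]. Lemma 3 is a form of reverse hypercontractivity [16], whose use for amplifying small probabilities follows [17].

## 3 Problem Definition

**Multi-armed bandit.** There are $n\ge2$ arms. Each pull of arm $j$ returns an independent reward in $[0,1]$ with mean $y_j$. We replace each reward $x$ by a Bernoulli$(x)$ bit, so we may assume Bernoulli arms. Throughout, $0<\delta\le1/2$, and constants in $O(\cdot)$ are absolute unless stated otherwise.

**Problem definition.** A *rule* consists of known thresholds $\theta_1,\dots,\theta_n$, each a function of $\mathbf y=(y_1,\dots,y_n)$. Define
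$$g_i(\mathbf y)=y_i-\theta_i(\mathbf y),\qquad \Omega=\{i:g_i(\mathbf y)>0\},\qquad \Delta_i=|g_i(\mathbf y)|,\qquad \Delta=\min_i\Delta_i.$$
We consider instances with $\Delta>0$. An algorithm is *$\delta$-correct* if, on every instance, it returns a set other than $\Omega$ with probability at most $\delta$. Its *cost* on $\mathbf y$ is the least $T$ such that it returns $\Omega$ within $T$ pulls with probability at least $1-\delta$. Computation is not counted.

**Analytic rules.** Let $D(\mathbf y,\rho)=\{z\in\mathbb C^n:\|z-\mathbf y\|_\infty<\rho\}$. Let $f$ be a known holomorphic function on a known open set $U\subseteq\mathbb C^n$, real at real points. We call $f$ *$(\Lambda,\rho)$-analytic at $\mathbf y$* if
$$D(\mathbf y,\rho)\subseteq U\quad\text{and}\quad\|\nabla f\|_1\le\Lambda\ \text{ on }D(\mathbf y,\rho).$$
The gradient bound says that moving every argument by at most $t$ moves $f$ by at most $\Lambda t$.

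A rule is *analytic* if all the $g_i$ are such functions on a common set $U$, with $\|\nabla g_i\|_1\le\Lambda$ throughout $U$. Its instances are required to lie in $U$. The *radius* $\rho(x)$ is the smaller of $1$ and the $\ell_\infty$ distance from $x$ to the complement of $U$. The algorithm knows $\Lambda$ and $U$, but not $\rho(\mathbf y)$.

**Smooth rules.** For an integer $s\ge1$, a rule is *$s$-smooth* if each $\theta_i:[0,1]^n\to[0,1]$ is $s$ times continuously differentiable and
$$|D^d\theta_i(x)[u_1,\dots,u_d]|\le\|u_1\|_\infty\cdots\|u_d\|_\infty\qquad(1\le d\le s).$$

## 4 Algorithms

We first estimate one function and then build an outlier algorithm from the estimator. The proofs are in the appendices.

### 4.1 Two-Batch Estimator

**Complex means.** For an even integer $p\ge2$, define $a_1,\dots,a_p\in\mathbb C$ by
$$\sum_{d=0}^p\frac{t^d}{d!}=\prod_{\ell=1}^p(1+a_\ell t).$$
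Split $pb$ samples from one arm into $p$ blocks of size $b$, with averages $\bar X_1,\dots,\bar X_p$. Their *complex mean* of order $p$ and block size $b$ is
$$z=\sum_{\ell=1}^pa_\ell\bar X_\ell.$$
It is as concentrated as the ordinary mean, up to a constant. In addition, $\mathbb Ez^d=y^d$ for all $d\le p$, where $y$ is the arm's mean. Evaluating $f$ at a vector of complex means therefore has exponentially small bias.

**Importance of an arm.** Let $\omega\in\mathbb C^n$ have independent coordinates, each uniform on the unit circle. For a radius $R$ fixed below, define
$$I_j(x)=\big(\mathbb E_\omega|\partial_jf(x+R\omega)|^2\big)^{1/2}.$$
This measures the effect of arm $j$, including its interactions of all orders with other arms. It would suffice to allocate pulls in proportion to $I_j(\mathbf y)$, but $\mathbf y$ is unknown.

Evaluating $I_j$ at one coarse estimate may miss an important arm. Maximizing it over a confidence box may inflate $\sum_jI_j$ by a factor of order $n$. We instead maximize over polynomially many random perturbations of the *data*. We prove that this finds every important arm and keeps the sum bounded.

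**Parameters.** Dividing $f$ and $\varepsilon$ by $\Lambda$, we describe the algorithm for $\Lambda=1$. Set
$$\tau=\frac{\varepsilon\delta}{8n},\qquad N=\lceil(4/\tau)^{14}\rceil,\qquad b=\lceil(1024/\rho)^2\rceil,\qquad R=\frac{256}{\sqrt b}\le\frac\rho4.$$
Let $p$ and $q$ be the least even integers with $p\ge\log(2N/\tau)$ and $q\ge\log(4/\delta)$. Any quantity whose evaluation needs a point outside $U$ is set to $0$.

---
**Algorithm 1:** Two-Batch Estimator

**Input:** $f,\Lambda,\rho,\varepsilon,\delta$. **Output:** an estimate of $f(\mathbf y)$.

1. Pull every arm $pb$ times. Let $X$ be the array of bits obtained.
2. For $\nu=1,\dots,N$, obtain $X'$ by flipping each bit of $X$ independently with probability $1/4$. Let $z^{(\nu)}$ be the vector of complex means of the values $2X'-1/2$.
3. Set $v_j=\max_\nu I_j(z^{(\nu)})$. If $\sum_jv_j>6$, reset all $v_j$ to $0$.
4. Set $b_j=b+\lceil2^{23}qv_j/(p\varepsilon^2)\rceil$. Take $pb_j$ fresh samples of arm $j$, and let $z_j$ be their complex mean.
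5. Return $\operatorname{Re}f(z)$.
---

**Theoretical results.** Our main result is the following guarantee.

**Theorem 1.** *Let $f$ be $(\Lambda,\rho)$-analytic at $\mathbf y$, with $\rho\le1$, and let $0<\varepsilon\le\Lambda$. With probability at least $1-\delta$, Algorithm 1 returns a value within $\varepsilon$ of $f(\mathbf y)$. Its number of pulls is always*
$$O\Big(\frac{\Lambda^2}{\varepsilon^2}\log\frac1\delta+\frac n{\rho^2}\log\frac{n\Lambda}{\varepsilon\delta}\Big).$$

The first term is the cost of estimating $\Lambda y_1$ alone. One additional batch replaces $\Lambda$ in that term by the gradient norm at the true means.

**Corollary 1.** *Under the same assumptions, there is a three-batch algorithm that, with probability at least $1-\delta$, has error at most $\varepsilon$ and uses*
$$O\Big(\frac{\|\nabla f(\mathbf y)\|_1^2}{\varepsilon^2}\log\frac1\delta+\Big(\frac{\sqrt n\,\Lambda}{\rho\varepsilon}+\frac n{\rho^2}\Big)\log\frac{n\Lambda}{\varepsilon\delta}\Big)$$
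*pulls.*

**Theoretical comparison.** Take $\Lambda$ and $\rho$ constant and ignore logarithms. The second term of (1) is $n/\varepsilon$ for the variance of the means, and is as large as $n^2/\varepsilon$ for other functions in our class. Corollary 1 replaces it by $\sqrt n/\varepsilon+n$ for the entire class. In [7], such an improvement is obtained for the squared Euclidean norm, by subtracting its explicit bias.

### 4.2 Elimination Algorithm

We now run successive elimination [18], treating each $g_i$ as an arm. The second term of Theorem 1 must not be paid once for every call, so the calls share their samples.

Each arm has two stored sequences of rewards. Every call to Algorithm 1 reads its first batch from the beginning of the first sequences, and its second batch from the beginning of the second sequences. An arm is pulled only when a sequence has to be extended.

---
**Algorithm 2:** Analytic Elimination

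**Input:** an analytic rule and $\delta$. **Output:** a set of outlier arms.

1. For $t=1,2,\dots$, bring every arm to $\lceil\frac124^t\log(16nt^2/\delta)\rceil$ samples and form the empirical means $\hat{\mathbf y}$. Stop when $\rho(\hat{\mathbf y})\ge2^{1-t}$. Set $\hat\rho=2^{-t}$ and discard these samples.
2. Set $A=[n]$. For $t=1,2,\dots$, while $A\ne\emptyset$:
   - Set $\varepsilon_t=\Lambda2^{-t}$ and $\delta_t=\delta/(4nt^2)$.
   - For each $i\in A$, obtain $\hat g_i$ from Algorithm 1 with input $(g_i,\Lambda,\hat\rho,\varepsilon_t,\delta_t)$.
   - If $|\hat g_i|>\varepsilon_t$, remove $i$ from $A$, and declare it an outlier if $\hat g_i>0$.
3. Return the declared outliers.
---

**Theoretical results.**

**Theorem 2.** *For any analytic rule, let $\mathbf H=\Lambda^2\mathbf H_2+n/\rho(\mathbf y)^2$. Algorithm 2 is $\delta$-correct, and its cost is*
$$O\Big(\sum_i\frac{\Lambda^2}{\Delta_i^2}\log\frac{n\log(2+\Lambda/\Delta_i)}{\delta}+\frac n{\rho(\mathbf y)^2}\log\frac{\mathbf H}\delta\Big)=O\Big(\mathbf H\log\frac{\mathbf H}\delta\Big).$$

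Apart from $\Lambda^2$, the sum is the usual bound for successive elimination with known thresholds. If $\Lambda$, $1/\rho(\mathbf y)$ and the gaps are bounded above by constants, the whole cost is $O(\mathbf H_2\log(\mathbf H_2/\delta))$.

For a smooth rule, we apply the same method to Taylor polynomials of the thresholds.

**Theorem 3.** *Every $s$-smooth rule has a $\delta$-correct algorithm of cost*
$$O\Big(\big(\mathbf H_2+n\Delta^{-2/s}\big)\log\frac{\mathbf H_2}\delta\Big)=O\Big(n^{1/s}\,\mathbf H_2\log\frac{\mathbf H_2}\delta\Big).$$

### 4.3 Rule Instantiation

The following parameters are verified in Appendix E.

**The $k$-sigma rule.** For $k\ge0$ and $\sigma_y>0$, we have $\Lambda=2+2k$ and $\rho(\mathbf y)\ge\sigma_y/4$. Moreover, $\mathbf H\le20(1+k)^2\mathbf H_2$. For fixed $k$, the cost is thus $O(\mathbf H_2\log(\mathbf H_2/\delta))$ on every instance, without the factor $\sigma_y^{-2}$ in [3].

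**Soft maxima.** Let $\theta_i=c_i+\lambda\log\sum_jw_{ij}e^{y_j/\lambda}$, where $0<\lambda\le1$ and each row of $w$ is a probability vector. Then $\Lambda=3$ and $\rho=\lambda$.

**Fitted models.** Let each $\theta_i$ be a $\tanh$ network of depth $d$, in which each unit's incoming weights have $\ell_1$ norm at most $W$, with $W\ge1$. Then $\Lambda=1+(2W)^d$ and $\rho=(2W)^{-d}$, regardless of the width and of $n$.

## 5 Lower Bounds

Theorem 3 is tight in the worst case, up to its logarithmic factor.

**Theorem 4.** *There is an absolute constant $n_0$, and for each $s\ge1$ a constant $c_s>0$, such that the following holds. For $n\ge n_0$ and $0<\Delta\le c_s$, there are an $s$-smooth rule with one common threshold and a finite family of instances, each with minimum gap $\Delta$ and $\mathbf H_2\le\Delta^{-2}+256n$. At $\delta=1/3$, every algorithm has cost at least $c_sn\Delta^{-2/s}$ on some instance in the family.*

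Taking $\Delta=n^{-1/2}$ and $n$ large gives cost at least $(c_s/257)\,n^{1/s}\mathbf H_2$. Hence no fixed number of bounded derivatives can replace analyticity in Theorem 2.

Both terms of Theorem 2 are needed as well. The first is needed already for constant thresholds [2, 19]. The next proposition shows that the second is needed, up to logarithms.

**Proposition 1.** *Let $0<\lambda\le1/(4\log(3n))$. There are a soft-maximum rule with $\Lambda=3$ and $\rho=\lambda$, and an instance with $\mathbf H_2\le\lambda^{-2}+16n$, on which every $\delta$-correct algorithm has cost at least*
$$\frac{n-1}{6\lambda^2\log^2(3n)}\log\frac1{2.4\delta}.$$

Finally, the two batches of Theorem 1 cannot be reduced to one.

**Proposition 2.** *If $n$ is a power of two, there is a function that is $(O(1),1)$-analytic at every point of $[0,1]^n$ and has the following property. Every estimator with a non-adaptive allocation needs $\Omega(n/\varepsilon^2)$ pulls to guarantee error $\varepsilon\le1/4$ with probability $2/3$.*

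## 6 Conclusion

The worst-case cost of an unknown outlier threshold is governed by its smoothness. Up to logarithms, the price relative to known thresholds is $n$ with one bounded derivative and $n^{1/s}$ with $s$ bounded derivatives. It disappears for analytic rules with constant parameters. Our guarantees concern the order of the number of pulls. The constants and the number of perturbations in Algorithm 1 are far from practical, and an efficient implementation is left open.

# Appendices

## A Concentration of Complex Means

We begin with a single arm.

**Lemma 1.** *Let $z$ be a complex mean of order $p$ and block size $b$, formed from i.i.d. samples with mean $y$ that lie in an interval of length $2$. Then $\mathbb E(z-y)^d=0$ for $1\le d\le p$, and*
$$\mathbb P\big(|z-y|\ge32u/\sqrt b\big)\le4e^{-4pu^2}\qquad(u>0).$$

*Proof.* Let $e_p(t)=\sum_{d\le p}t^d/d!$. For $|t|\le p/8$,
$$|e^t-e_p(t)|\le\sum_{d>p}(e/8)^d<e^{-p}<|e^t|.$$
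So $e_p$ has no zero in this disc, and $|a_\ell|\le8/p$.

Comparing coefficients in $\sum_\ell\log(1+a_\ell t)=\log e_p(t)=t+O(t^{p+1})$ gives
$$\sum_\ell a_\ell=1,\qquad\sum_\ell a_\ell^d=0\quad(2\le d\le p).$$
The function $\psi(t)=\log\mathbb Ee^{t(\bar X_1-y)}$ is holomorphic near $0$ and has no constant or linear term. Therefore
$$\log\mathbb Ee^{t(z-y)}=\sum_\ell\psi(a_\ell t)=O(t^{p+1})\qquad(t\to0),$$
which proves the moment identities.

The real part of $z-y$ is a sum of $pb$ independent centered terms, each with range at most $16/(pb)$. By Hoeffding's inequality, its modulus is at least $t/\sqrt2$ with probability at most $2e^{-pbt^2/256}$. The same holds for the imaginary part. Take $t=32u/\sqrt b$. $\square$

The next lemma passes to functions of all the arms, with no loss in the dimension.

**Lemma 2.** *Let $z_1,\dots,z_n$ be independent complex means as in Lemma 1, with order $p$, means $y_j$ and block sizes $b_j$. Put*
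$$R_j=256/\sqrt{b_j},\qquad\xi_j=(z_j-y_j)\mathbf 1\{|z_j-y_j|\le R_j/8\},\qquad\eta=e^{-2p},$$
*and assume $n\eta\le1$. Let $F(t)=\sum_\alpha c_\alpha t^\alpha$ be holomorphic near the closed polydisc $K=\{t:|t_j|\le R_j\ \forall j\}$. Then:*

*(a)* $\mathbb P(\xi\ne z-\mathbf y)\le n\eta$.

*(b)* $|\mathbb EF(\xi)-F(0)|\le n\eta\sup_K|F|$.

*(c) For even $q$ with $2\le q\le p$,*
$$\|F(\xi)\|_{L^q}^2\le4\Big(|c_0|^2+\frac qp\sum_{\alpha\ne0}|c_\alpha|^2\prod_jR_j^{2\alpha_j}\Big).$$

*Proof.* Part (a) follows from Lemma 1 with $u=1$, because $4e^{-4p}\le\eta$.

For the other parts, first take one variable and rescale it so that its radius is $8$. The untruncated error $\zeta$ then satisfies $\mathbb P(|\zeta|\ge u)\le4e^{-4pu^2}$, and $\xi=\zeta\mathbf 1\{|\zeta|\le1\}$. Integrating the tail gives
$$\mathbb E|\zeta|^{2d}\le d!/p^d\qquad(d\ge1).\tag{2}$$
For $1\le d\le p$, the identity $\mathbb E\zeta^d=0$, (2) and Cauchy–Schwarz give
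$$|\mathbb E\xi^d|=|\mathbb E\zeta^d\mathbf 1\{|\zeta|>1\}|\le2\eta.$$
For $d>p$, we have $|\mathbb E\xi^d|\le1$.

Let $W=\sum_dc_d\xi^d$, and let $\beta$ satisfy $|c_d|\le\beta8^{-d}$ for all $d\ge1$. Then
$$|\mathbb EW-c_0|\le\beta(2\eta+8^{-p})/7\le\beta\eta.\tag{3}$$
By Cauchy's estimate, $\beta$ may be taken to be the supremum of the function on the disc. Replacing the coordinates of $\xi$ by zero one at a time now proves (b).

For (c), take $\beta^2=\sum_{d\ge1}|c_d|^28^{2d}$. On the unit disc, the power series has Lipschitz constant at most $\beta\sum_dd8^{-d}\le\beta/6$. If $W'$ is an independent copy of $W$, then (2) yields
$$\mathbb E|W-W'|^{2d}\le d!\,\big(\beta^2/(9p)\big)^d.$$
Separating the even and odd factors of the binomial coefficient shows that $\binom q{2d}\le\binom{q/2}dq^d/d!$. Put $a=\mathbb E\operatorname{Re}W$. Jensen's inequality and the symmetry of $W-W'$ give
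$$\mathbb E(\operatorname{Re}W)^q\le\mathbb E\big(a+\operatorname{Re}(W-W')\big)^q\le\sum_{d=0}^{q/2}\binom{q/2}da^{q-2d}\Big(\frac{q\beta^2}{9p}\Big)^d=\Big(a^2+\frac{q\beta^2}{9p}\Big)^{q/2}.$$
The imaginary part obeys the analogous bound. Using the triangle inequality in $L^{q/2}$, then (3) and $\eta\le q/(2p)$,
$$\|W\|_{L^q}^2\le(|c_0|+\eta\beta)^2+\frac{2q\beta^2}{9p}\le(1+\eta)\Big(|c_0|^2+\frac qp\beta^2\Big).\tag{4}$$

Return to $n$ variables. Set $w_{j,0}=1$ and $w_{j,d}=(q/p)R_j^{2d}$ for $d\ge1$. Write $F=\sum_dt_1^dF_d(t_2,\dots,t_n)$. Apply (4) conditionally on $\xi_2,\dots,\xi_n$, and then the triangle inequality in $L^{q/2}$:
$$\|F(\xi)\|_{L^q}^2\le(1+\eta)\sum_dw_{1,d}\|F_d(\xi_2,\dots,\xi_n)\|_{L^q}^2.$$
By induction,
$$\|F(\xi)\|_{L^q}^2\le(1+\eta)^n\sum_\alpha|c_\alpha|^2\prod_jw_{j,\alpha_j}.$$
Since $(1+\eta)^n\le4$ and $q/p\le1$, part (c) follows. $\square$

## B Learning the Allocation

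The first lemma says that an event of moderate probability for the perturbed data can be reached from almost every original data set.

**Lemma 3.** *Let $X$ be a finite array of independent bits with arbitrary biases. Obtain $X'$ by flipping each bit independently with probability $1/4$. For all sets $\mathcal A,\mathcal B$,*
$$\mathbb P(X\in\mathcal B,\ X'\in\mathcal A)\ge\big(\mathbb P(X\in\mathcal B)\,\mathbb P(X'\in\mathcal A)\big)^7.$$

*Proof.* We show that $\|u(X)v(X')\|_{L^7}\ge\mathbb Eu(X)\,\mathbb Ev(X')$ for all nonnegative $u,v$. Conditioning on all but one pair of bits and inducting reduces this to a single bit.

We may assume that $Y=u(X)$ and $Z=v(X')$ have mean $1$. Put
$$S_+=\mathbb E(Y-1)_+^2+\mathbb E(Z-1)_+^2,\qquad S_-=\mathbb E(1-Y)_+^2+\mathbb E(1-Z)_+^2.$$
Every transition from $X$ to $X'$ has probability at least $1/4$. Hence their joint law is $\frac14\pi_0+\frac34\pi_1$, where $\pi_0$ is the product of the marginals and $\pi_1$ is another coupling of the same marginals.

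The identity
$$t^7-1-7(t-1)=(t-1)^2(6+5t+4t^2+3t^3+2t^4+t^5)$$
gives $t^7\ge1+7(t-1)+21(t-1)_+^2+6(1-t)_+^2$ for $t\ge0$. Therefore
$$\mathbb E_{\pi_0}(YZ)^7\ge1+21S_++6S_-.$$
Using $t^7\ge1+7(t-1)$, and then $xx'\le x^2+x'^2/4$ when $Y-1$ and $Z-1$ have opposite signs,
$$\mathbb E_{\pi_1}(YZ)^7\ge1+7\,\mathbb E_{\pi_1}(Y-1)(Z-1)\ge1-7S_+-\tfrac74S_-.$$
The weighted average of the two bounds is $1+\frac3{16}S_-\ge1$. $\square$

We also use Weissler's inequality [14]: if $G$ is holomorphic near the closed disc of radius $\sqrt2R$, and $\omega$ is uniform on the unit circle, then
$$\|G(R\omega)\|_{L^2}\le\|G(\sqrt2R\omega)\|_{L^1}.\tag{5}$$
Applying this to one coordinate at a time, with Minkowski's integral inequality, gives (5) on a polydisc of any dimension.

From here to the end of the proof of Theorem 1, we take $\Lambda=1$ and the parameters of Algorithm 1. They satisfy
$$q\le p,\qquad n\eta\le e^{-p}\le\frac\tau{2N}\le\frac\tau8.\tag{6}$$

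**Lemma 4.** *We have $\sum_jI_j(\mathbf y)\le1$. With probability at least $1-2n\tau$, no reset occurs in Step 3, and $v_j\ge I_j(\mathbf y)/2$ for every $j$ with $I_j(\mathbf y)\ge\tau$.*

*Proof.* Write $h_j=\partial_jf$. Since $2\sqrt2R<\rho$, every point at which $h_j$ is explicitly evaluated below lies in $D(\mathbf y,\rho)$, where $\sum_j|h_j|\le1$. By (5),
$$\sum_jI_j(\mathbf y)\le\mathbb E\sum_j|h_j(\mathbf y+\sqrt2R\omega)|\le1.$$

Consider one perturbation $X'$, without conditioning on $X$. The entries of $2X'-1/2$ are independent and lie in $[-1/2,3/2]$, and those of arm $j$ are i.i.d. with mean $y_j$. So Lemma 2 applies to their complex means $z'$, with all radii equal to $R$. Let $\xi$ be the truncated error.

*The sum is small.* Let $\omega'$ be an independent copy of $\omega$, and put
$$J_j=\mathbb E|h_j(\mathbf y+\sqrt2R(\omega+\omega'))|,$$
so that $\sum_jJ_j\le1$. Apply, in order, Minkowski's inequality, Lemma 2(c) with $q=p$ together with Parseval's identity, and (5) in $2n$ variables:
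$$\|I_j(\mathbf y+\xi)\|_{L^p}^2\le\mathbb E_\omega\|h_j(\mathbf y+R\omega+\xi)\|_{L^p(\xi)}^2\le4\,\mathbb E|h_j(\mathbf y+R\omega+R\omega')|^2\le4J_j^2.$$
Markov's inequality and Lemma 2(a) give $\mathbb P(I_j(z')>2eJ_j)\le e^{-p}+n\eta\le\tau/N$. Take a union bound over the arms and the $N$ perturbations. With probability at least $1-n\tau$, we get $\sum_jv_j\le2e<6$.

*Important arms are found.* Fix $j$ with $I:=I_j(\mathbf y)\ge\tau$. Apply Lemma 2(b) for each fixed $\omega$, and use convexity of the $L^2(\omega)$ norm:
$$\mathbb EI_j(\mathbf y+\xi)\ge\big\|\mathbb E_\xi h_j(\mathbf y+R\omega+\xi)\big\|_{L^2(\omega)}\ge I-n\eta\ge7I/8.$$
Since $I_j(\mathbf y+\xi)\le1$, it is at least $I/2$ with probability at least $3I/8$. Let $\mathcal A$ be the set of arrays $X'$ for which $I_j(z')\ge I/2$. By Lemma 2(a) and (6),
$$\mathbb P(X'\in\mathcal A)\ge\kappa:=\tau/4.$$

Let $\mathcal B$ be the set of arrays from which a perturbation lands in $\mathcal A$ with probability less than $\kappa^{13}$. Lemma 3 gives
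$$\kappa^{13}\,\mathbb P(X\in\mathcal B)\ge\kappa^7\,\mathbb P(X\in\mathcal B)^7,$$
so $\mathbb P(X\in\mathcal B)\le\kappa$. Given any $X\notin\mathcal B$, the $N$ perturbations are independent. They all miss $\mathcal A$ with probability at most $e^{-N\kappa^{13}}\le e^{-1/\kappa}\le\kappa$.

Thus the maximum defining $v_j$ is below $I/2$ with probability at most $\tau/2$. A union bound over $j$ completes the proof. $\square$

## C Upper Bound of the Two-Batch Estimator (Theorem 1 and Corollary 1)

*Proof of Theorem 1.* Over both batches, arm $j$ is pulled at most
$$p(2b+1)+2^{23}qv_j/\varepsilon^2\tag{7}$$
times, and $\sum_jv_j\le6$ always holds. Since $p=O(\log(n/(\varepsilon\delta)))$, $q=O(\log(1/\delta))$ and $b=O(\rho^{-2})$, the bound on the number of pulls follows.

Condition on an outcome of Steps 1–3 for which the event of Lemma 4 holds. Apply Lemma 2 to the second batch and to
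$$F(t)=f(\mathbf y+t)-f(\mathbf y)=\sum_{\alpha\ne0}c_\alpha t^\alpha.$$
Here $R_j=256/\sqrt{b_j}\le R$. By Parseval's identity,
$$I_j(\mathbf y)^2=\sum_{\alpha\ne0}\alpha_j^2|c_\alpha|^2R^{2(|\alpha|-1)}.$$
Every $\alpha\ne0$ has some $\alpha_j\ge1$, and then $\prod_iR_i^{2\alpha_i}\le R_j^2R^{2(|\alpha|-1)}$. Hence Lemma 2(c) gives
$$\|F(\xi)\|_{L^q}^2\le4\sum_j\frac qpR_j^2I_j(\mathbf y)^2.$$

Arms with $I_j(\mathbf y)<\tau$ contribute at most $4n\tau^2\le\varepsilon^2/16$. For every other arm,
$$\frac qpR_j^2\le\frac{\varepsilon^2}{128v_j}\le\frac{\varepsilon^2}{64I_j(\mathbf y)}.$$
These arms contribute at most $\varepsilon^2\sum_jI_j(\mathbf y)/16\le\varepsilon^2/16$.

Thus $\|F(\xi)\|_{L^q}\le\varepsilon/\sqrt8<\varepsilon/e$, and $\mathbb P(|F(\xi)|>\varepsilon)\le e^{-q}\le\delta/4$. Adding the failure probabilities of Lemma 4 and Lemma 2(a), the total is at most $\delta/4+2n\tau+n\eta\le\delta$. Rescaling gives the statement for general $\Lambda$. $\square$

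*Proof of Corollary 1.* Let $\|u\|_\infty,\|w\|_\infty\le1$. The function
$$t\mapsto\sum_ju_j\big(\partial_jf(\mathbf y+tw)-\partial_jf(\mathbf y)\big)$$
vanishes at $0$ and is bounded by $2\Lambda$ for $|t|<\rho$. The Schwarz lemma gives
$$\|\nabla f(z)-\nabla f(\mathbf y)\|_1\le2\Lambda\|z-\mathbf y\|_\infty/\rho\qquad(z\in D(\mathbf y,\rho)).$$

Set $r^2=\min\{\rho^2,\sqrt n\rho\varepsilon/\Lambda\}$. With $O(nr^{-2}\log(n/\delta))$ pulls, the empirical means satisfy $\|\hat{\mathbf y}-\mathbf y\|_\infty<r$ with probability at least $1-\delta/2$. On this event, $f$ is $(\Lambda',r)$-analytic at $\mathbf y$, where
$$\Lambda'=\max\{\varepsilon,\ \|\nabla f(\hat{\mathbf y})\|_1+4\Lambda r/\rho\}\le\varepsilon+\|\nabla f(\mathbf y)\|_1+6\Lambda r/\rho.$$
Apply Theorem 1 with $(\Lambda',r,\varepsilon,\delta/2)$ and fresh samples. Both $\Lambda^2r^2/(\rho\varepsilon)^2$ and $n/r^2$ are at most $\sqrt n\Lambda/(\rho\varepsilon)+n/\rho^2$, which gives the stated bound. $\square$

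## D Upper Bound of the Elimination Algorithm (Theorems 2 and 3)

*Proof of Theorem 2.* By Hoeffding's inequality, with probability at least $1-\delta/4$, we have $\|\hat{\mathbf y}-\mathbf y\|_\infty\le2^{-t}$ at every iteration of Step 1. The function $\rho(\cdot)$ is $1$-Lipschitz. So on this event, stopping implies $\hat\rho\le\rho(\mathbf y)$, and Step 1 stops as soon as $3\cdot2^{-t}\le\rho(\mathbf y)$, if not earlier. Hence
$$\rho(\mathbf y)/6\le\hat\rho\le\rho(\mathbf y),$$
and Step 1 uses $O(n\rho(\mathbf y)^{-2}\log(\mathbf H/\delta))$ pulls.

Condition on such an outcome. Regard the stored sequences as infinite and drawn in advance. For every pair $(i,t)$, define the output of the corresponding call whether or not the algorithm makes it. Its inputs are fixed, and its two batches come from independent sequences. Theorem 1 therefore applies to each call separately.

Since $\sum_{i,t}\delta_t<\delta/2$, all the calls are accurate with probability at least $1-\delta/2$. In that case every declared sign is correct. Arm $i$ leaves $A$ no later than the first stage $t_i$ with $2\varepsilon_{t_i}<\Delta_i$, and
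$$2^{t_i}\le\max\{2,4\Lambda/\Delta_i\}.$$

We count pulls with (7). Because the calls read prefixes of the same sequences, the first term of (7) is paid once per arm, at the largest value of $p$ used. That value is $O(\log(\mathbf H/\delta))$. The second terms, summed over all arms and calls, total
$$O\Big(\sum_i\sum_{t\le t_i}4^t\log\frac1{\delta_t}\Big)=O\Big(\sum_i\Big(1+\frac{\Lambda^2}{\Delta_i^2}\Big)\log\frac{nt_i}\delta\Big).$$
Adding these contributions proves the theorem. $\square$

*Proof of Theorem 3.* Omit Step 1 of Algorithm 2, put $\varepsilon_t=2^{-t}$, and keep a third stored sequence for each arm. At stage $t$, use the third sequences to compute empirical means $c$ such that
$$\|c-\mathbf y\|_\infty\le\varepsilon_t^{1/s}/2$$
with probability at least $1-\delta/(8t^2)$. A prefix of length $O(\varepsilon_t^{-2/s}\log(nt/\delta))$ suffices.

Let $P_i$ be the Taylor polynomial of $\theta_i$ at $c$, of degree $s-1$. On the above event, $|P_i(\mathbf y)-\theta_i(\mathbf y)|\le\varepsilon_t/2$.

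A real $d$-linear form of norm at most $1$ has norm at most $2^d$ on complex arguments. For $z\in D(\mathbf y,1)$ we have $\|z-c\|_\infty\le2$, so
$$\|\nabla P_i(z)\|_1\le\sum_{d\ge1}\frac{2^d2^{d-1}}{(d-1)!}=2e^4<110.$$
Thus $z_i-P_i(z)$ is $(111,1)$-analytic at $\mathbf y$. It is also independent of the first two sequences. Estimate it by Algorithm 1 with accuracy $\varepsilon_t/2$ and confidence parameter $\delta_t$, and use the result as $\hat g_i$.

The proof of Theorem 2 now gives correctness. Since $\Delta_i\le1$, we have $n\le\mathbf H_2$, and the first two sequences cost $O(\mathbf H_2\log(\mathbf H_2/\delta))$ pulls. The last stage has $\varepsilon_t\ge\Delta/4$, so the third sequences cost $O(n\Delta^{-2/s}\log(\mathbf H_2/\delta))$. Finally,
$$n\Delta^{-2/s}\le n\mathbf H_2^{1/s}\le n^{1/s}\mathbf H_2.\qquad\square$$

## E Parameters of the Rules in Section 4.3

**The $k$-sigma rule.** Put $\mu(z)=\frac1n\sum_jz_j$ and $V(z)=\frac1n\sum_j(z_j-\mu(z))^2$. Let $U$ be the union of the sets $D(\mathbf y,\sigma_y/4)$ over real $\mathbf y$ with $\sigma_y>0$.

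Centering is a contraction in $\ell_2$. So for $z\in D(\mathbf y,\sigma_y/4)$,
$$|V(z)-\sigma_y^2|\le\tfrac9{16}\sigma_y^2,\qquad\frac1n\sum_j|z_j-\mu(z)|\le\tfrac54\sigma_y.$$
The principal square root of $V$ is therefore holomorphic on $U$, and
$$\|\nabla\sqrt V\|_1=\frac{\sum_j|z_j-\mu(z)|}{n|\sqrt V|}\le\frac5{\sqrt7}<2.$$
This gives $\Lambda=2+2k$ and $\rho(\mathbf y)\ge\sigma_y/4$.

Also, $\sum_i\Delta_i^2=n(1+k^2)\sigma_y^2$. By Cauchy–Schwarz, $n/\sigma_y^2\le(1+k^2)\mathbf H_2$. Hence $\mathbf H\le20(1+k)^2\mathbf H_2$.

**Soft maxima.** Take $U=\{z:\|\operatorname{Im}z\|_\infty<\lambda\}$. There $\operatorname{Re}e^{z_j/\lambda}\ge\frac12|e^{z_j/\lambda}|$. So the principal logarithm of the sum is holomorphic, and $\|\nabla\theta_i\|_1\le2$.

**Fitted models.** We have $|\tanh'(t)|\le2$ when $|\operatorname{Im}t|\le\pi/4$. On $U=\{z:\|\operatorname{Im}z\|_\infty<(2W)^{-d}\}$, induction over the layers shows that every pre-activation has imaginary part at most $1/2$ in modulus. Each layer thus multiplies the $\ell_\infty$ Lipschitz constant by at most $2W$.

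## F Lower Bounds (Theorem 4 and Propositions 1 and 2)

*Proof of Theorem 4.* We hide the status of arm $n$ in a codeword carried by the other arms.

*The code.* For large $n$, there is a linear code $\mathcal C\subseteq\mathbb F_2^n$ such that both $\mathcal C$ and $\mathcal C^\perp$ have minimum distance at least $n/10$. Indeed, choose a uniformly random subspace of dimension $\lfloor n/2\rfloor$. A fixed nonzero vector lies in $\mathcal C\cup\mathcal C^\perp$ with probability at most $2\cdot2^{-(n-1)/2}$, and at most $2^{0.47n}$ vectors have weight below $n/10$.

We write codewords as sign vectors $x\in\{\pm1\}^n$, and dual codewords as subsets $S\subseteq[n]$.

*The threshold.* For a parameter $a\in(0,1/4]$ and $x\in\mathcal C$, define the instance $\mathbf y^x$ by
$$y_j^x=\frac{1+ax_j}2\quad(j<n),\qquad y_n^x=\frac34.$$
Let $|u|_*=(\frac1n\sum_{j<n}u_j^2)^{1/2}$, so that $|u|_*\le\|u\|_\infty$. For $n\ge20$, distinct instances are at $|\cdot|_*$-distance at least $a/\sqrt{20}>a/5$.

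Fix a smooth $\phi:\mathbb R\to[0,1]$ with $\phi(0)=1$ that vanishes on $[1/100,\infty)$. Set
$$\theta(\mathbf y)=\frac34+\Delta\sum_{x\in\mathcal C}x_n\,\phi\big(|\mathbf y-\mathbf y^x|_*^2/a^2\big).$$
The summands have disjoint supports. By the chain rule and Cauchy–Schwarz, there is a constant $K_s\ge1$, independent of $n$, such that
$$|D^d\theta(\mathbf y)[u_1,\dots,u_d]|\le K_s\Delta a^{-d}|u_1|_*\cdots|u_d|_*\qquad(1\le d\le s).$$

Take $a=(K_s\Delta)^{1/s}$, and choose $c_s$ small enough that $a\le1/4$ and $\Delta\le1/16$. Then the rule is $s$-smooth. On $\mathbf y^x$, arm $n$ has gap $\Delta$ and is an outlier exactly when $x_n=-1$. Every other gap is at least $1/16$. Hence $\mathbf H_2\le\Delta^{-2}+256n$.

*Indistinguishability.* Stop an arbitrary algorithm after at most $T$ pulls, and include its random choices in the transcript. For $\chi=\pm1$, let $\mathbb P_\chi$ be the law of the transcript when $x$ is uniform among codewords with $x_n=\chi$. Both sets of codewords are nonempty, because $\{n\}\notin\mathcal C^\perp$. Let $\mathbb P_0$ be the law when $x_1,\dots,x_{n-1}$ are independent uniform signs.

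Under $\mathbb P_0$, the signs remain independent given the transcript. Let $m_j$ be their posterior means. A pull of arm $j<n$, with outcome $Y$ written as a sign, changes $m_j$ to $(m_j+aY)/(1+am_jY)$. This is a martingale step with conditional variance
$$\frac{a^2(1-m_j^2)^2}{1-a^2m_j^2}\le a^2.$$
Thus $\mathbb E_0\sum_jm_j^2\le a^2T$.

Put $\gamma=4^{-40}/20$, and suppose $T\le\gamma n/(20a^2)$. The event $\mathcal G=\{\sum_jm_j^2\le\gamma n\}$ then has $\mathbb P_0$-probability at least $19/20$.

Relative to uniform signs, the prior behind $\mathbb P_\chi$ has density $\sum_{S\in\mathcal C^\perp}\chi^{\mathbf 1\{n\in S\}}\prod_{j\in S\setminus\{n\}}x_j$. Taking its conditional expectation given the transcript,
$$\frac{d\mathbb P_\chi}{d\mathbb P_0}=1+\sum_{\emptyset\ne S\in\mathcal C^\perp}\chi^{\mathbf 1\{n\in S\}}\prod_{j\in S\setminus\{n\}}m_j.$$
Each product has $d\ge n/20$ factors. On $\mathcal G$, the arithmetic–geometric mean inequality bounds its modulus by
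$$(\gamma n/d)^{d/2}\le(20\gamma)^{n/40}=4^{-n}.$$
There are at most $2^n$ products, so the likelihood ratio is within $2^{-n}$ of $1$ on $\mathcal G$.

It follows that $\mathrm{TV}(\mathbb P_\chi,\mathbb P_0)\le1/20+2^{-n}$, and hence $\mathrm{TV}(\mathbb P_{+1},\mathbb P_{-1})<1/3$. An algorithm of cost at most $T$ on every $\mathbf y^x$ would report arm $n$ within $T$ pulls with probability at least $2/3$ under $\mathbb P_{-1}$, and at most $1/3$ under $\mathbb P_{+1}$. This is a contradiction. Since $a^2=(K_s\Delta)^{2/s}$, the theorem follows after decreasing $c_s$. $\square$

*Proof of Proposition 1.* We use the change-of-measure inequality of [19, Lemma 1]. Suppose two Bernoulli instances differ only in arm $j$. Suppose an event, determined by a bounded stopping time, has probability at least $1-\delta$ under $\mathbf y$ and at most $\delta$ under $\mathbf y'$. If $T_j$ counts the pulls of arm $j$ up to that time, then
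$$\mathbb E_{\mathbf y}[T_j]\,\mathrm{kl}(y_j,y_j')\ge\log\frac1{2.4\delta}.\tag{8}$$
We also use $\mathrm{kl}(y,y')\le6(y-y')^2$ for $y'\in[1/4,3/4]$.

Take the common threshold
$$\theta(\mathbf y)=\frac14+\lambda\log\Big(\frac1{n-1}\sum_{j<n}e^{y_j/\lambda}\Big).$$
Let $y_j=1/4$ for $j<n$, and let $y_n=1/2+\lambda$. Then $\theta=1/2$, arm $n$ is the only outlier, and $\mathbf H_2\le\lambda^{-2}+16n$.

Raising any one $y_j$ with $j<n$ by $\lambda\log(3n)\le1/4$ raises $\theta$ by at least $\lambda\log4>\lambda$. The resulting instance has positive gaps and no outlier. Truncate the algorithm at its cost on $\mathbf y$, apply (8) to the event that it returns $\{n\}$, and sum over $j<n$. $\square$

*Proof of Proposition 2.* We use the Hadamard-coded address function familiar from query complexity. Let $n=2m$, and write the means as $(1+u_j)/2$ and $(1+w_j)/2$ for $j\le m$. Let $h_1,\dots,h_m\in\{\pm1\}^m$ be the rows of a Hadamard matrix, and put
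$$f=\sum_{i=1}^mw_i\Big(\frac1m\sum_jh_{ij}u_j\Big)^2.$$
By Parseval's identity, $|f|\le\|w\|_\infty\|u\|_\infty^2$ for complex arguments. Cauchy's estimate then shows that $f$ is $(O(1),1)$-analytic throughout the cube.

A non-adaptive allocation of $T$ pulls gives the arm of some $w_i$ at most $T/m$ pulls in expectation. Consider the two instances with $u=h_i$, $w_i=\pm2\varepsilon$ and all other coordinates of $w$ zero. On them $f=\pm2\varepsilon$, so an accurate estimator distinguishes them. Inequality (8) with $\delta=1/3$ gives $T/m=\Omega(\varepsilon^{-2})$. $\square$
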